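# Additive-Size Linearizations of Multiple-Ratio Hyperbolic 0–1 Programs with Integer Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small an exact linear mixed 0–1 reformulation of a sum of $m$ ratios in $n$ binary variables can be if it introduces no new binary variables. The known reformulations of this kind have size of order $mn$. For denominators with integer coefficients we construct reformulations of size $O(n+L)$, where $L\le m\lceil\log_2(1+nW)\rceil$ and $W$ bounds these coefficients. For polynomially bounded $W$ and $m=o(n/\log n)$ we prove matching lower bounds. In this range the worst-case number of inequalities lies between $n$ and $(2+o(1))n$. If $n^c$ inequalities are allowed for a constant $c>1$, the worst-case number of new variables is $(1+o(1))\,n/((c-1)\log_2 n)$, the same as for a single ratio.

**Key words:** fractional 0–1 programming, hyperbolic 0–1 programming, linearization, extended formulations, lower bounds

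## 1. Introduction

Let $\mathbb B^n=\{0,1\}^n$. The *multiple-ratio hyperbolic 0–1 programming problem* is

$$\max_{x\in\mathbb B^n} f(x)=\sum_{j=1}^m\frac{A_j(x)}{D_j(x)},\tag{1}$$

where $A_j(x)=a_{j0}+\sum_{i=1}^na_{ji}x_i$ and $D_j(x)=b_{j0}+\sum_{i=1}^nb_{ji}x_i$. We always assume

$$D_j(x)\ne0\quad\text{for all }x\in\mathbb B^n\text{ and all }j,\tag{2}$$

and sometimes the stronger condition

$$D_j(x)>0\quad\text{for all }x\in\mathbb B^n\text{ and all }j.\tag{3}$$

A ratio with a constant denominator is already linear, so we assume that there are none. Constrained and unconstrained versions of (1) occur in facility location, assortment planning and scheduling; see the survey [6].

A standard way to solve (1) is to rewrite it as a linear mixed 0–1 program. Consider $N$ linear inequalities and any number of linear equations in $(x,u)$, where $u\in\mathbb R^k$, together with an affine objective. Bounds on $u$ count as inequalities. Let $g(x)$, the *value function*, be the maximum of the objective over $u$ for fixed $x$. We call the system a *linearization of $f$ with $k$ variables and $N$ inequalities* if $g=f$ on $\mathbb B^n$. A linearization remains correct under any side constraints on $x$.

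The linearizations of Li [13] and Wu [18], refined in [17], use a variable $y_j$ for every ratio and another for every product $x_iy_j$. Prokopyev, Meneses, Oliveira and Pardalos [15] let one variable stand for $y_j(c_1x_1+c_2x_2)$. This halves the number of product variables without adding inequalities. They note that larger groups make their number of inequalities grow exponentially.

Borrero, Gillen and Prokopyev [5] avoided the $mn$ products by writing integer denominators in base two. Put

$$\ell_j=\Big\lceil\log_2\Big(1+\sum_{i=1}^n|b_{ji}|\Big)\Big\rceil,\qquad L=\sum_{j=1}^m\ell_j .$$

Their technique gives size $O(L)$, at the price of $L$ new *binary* variables. Later work has produced conic formulations [1, 14, 16] and stronger relaxations [9]. To our knowledge, it has not been asked whether order $mn$ is necessary for a linear formulation in the original binary variables.

We show that it is not, provided that the denominators have integer coefficients with $\ell_j$ much smaller than $n$. The numerators may be arbitrary reals.

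| Formulation | Assumptions | New binaries | Continuous variables | Inequalities |
|---|---|---|---|---|
| [13, 17, 18] | (2) | $0$ | $m+mn$ | $4mn$ |
| [15] | (2) | $0$ | about $m+mn/2$ | $4mn$ |
| [5] | integer data | $L$ | $O(L)$ | $O(L)$ |
| Theorem 1 | (3), integer $b_{ji}$ | $0$ | $n+L$ | $2n+2L+m$ |
| Theorem 3, $s=1$ | (2), integer $b_{ji}$ | $0$ | $\le n+4L$ | $\le 2n+14L$ |

The idea is to group the products $x_iy_j$ along $j$, whereas [15] groups them along $i$. Such a group costs two inequalities, however large it is. The obstacle is that each of the $m$ equations defining the $y_j$ needs its own products. We therefore enforce one side of each equation by a small polyhedron that involves no products. The other sides are then enforced all at once, by the objective or by a single inequality.

Section 2 treats the grouping of products. Section 3 handles positive denominators, including an approximate version for real coefficients. Section 4 handles denominators of either sign and trades variables against inequalities. Section 5 proves the lower bounds, and Section 6 lists what remains open.

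## 2. Grouping of products

For $s=1$ the following lemma is Glover's linearization [7]. For larger $s$ it is a one-sided version of the grouping in [15].

**Lemma 1** *Let $v_1,\dots,v_n$ be affine functions of $(x,u)$, let $K\ge0$, and let $s\ge1$ be an integer. There are $\lceil n/s\rceil$ new variables $z_G$ and at most $2^s\lceil n/s\rceil$ linear inequalities such that for $x\in\mathbb B^n$:*

*(a) every solution satisfies $\sum_Gz_G\le\sum_ix_iv_i$;*

*(b) if all $|v_i|\le K$, then some feasible choice of the $z_G$ gives equality.*

**Proof.** Split $\{1,\dots,n\}$ into $\lceil n/s\rceil$ blocks $G$ of size at most $s$. For every $G$ and every $\sigma\in\{0,1\}^G$ impose

$$z_G\le\sum_{i\in G}\sigma_iv_i+K\sum_{i\in G}\big(\sigma_i(1-x_i)+(1-\sigma_i)x_i\big).$$

The last sum counts the positions in $G$ where $\sigma$ and $x$ differ. Taking $\sigma$ equal to $x$ on $G$ gives (a). Under the hypothesis of (b), the values $z_G=\sum_{i\in G}x_iv_i$ satisfy all the inequalities. □

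The exponential growth observed in [15] cannot be avoided within one ratio. In particular, the eight inequalities of [15, Theorem 10] are the fewest possible.

**Proposition 1** *Let $c_1,\dots,c_r,K>0$. The least number of linear inequalities in $(x,y,z)$ that express $z=y\,c^Tx$ for $x\in\mathbb B^r$ and $0\le y\le K$ is $2^{r+1}$.*

**Proof.** Applying Lemma 1 with one block to $z$ and to $-z$ shows that $2^{r+1}$ inequalities suffice.

Conversely, write the inequalities that bound $z$ from above as $z\le\alpha y+\beta(x)$ with $\beta$ affine. Setting $y=0$ shows that $\beta\ge0$ on $\mathbb B^r$. For each $x$ one of them is tight at two values of $y$, so it has $\alpha=c^Tx$ and $\beta(x)=0$.

Suppose that one inequality serves two points $x\ne x'$. Then $\beta(x\vee x')+\beta(x\wedge x')=\beta(x)+\beta(x')=0$, so $\beta(x\vee x')=0$. Validity at $x\vee x'$ and $y=K$ gives $c^T(x\vee x')\le c^Tx=c^Tx'$, which is impossible. Hence there are at least $2^r$ upper bounds. The same argument with $x\wedge x'$ gives $2^r$ lower bounds. □

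## 3. Positive denominators

### 3.1. Integer coefficients

We need a small polyhedron that lies above the hyperbola $yD=1$ and touches it at consecutive integers $D$. Its ingredients are known. Bogomolov, Fiorini, Maksimenko and Pashkovich [4] used reflections [3, 11] to describe the convex hull of consecutive integer points of a parabola by logarithmically many inequalities. A projective map takes the parabola to the hyperbola (see [9]). We give an explicit system with a direct proof.

**Lemma 2** *Let $\alpha,\ell\ge1$ be integers and $c=\alpha+(2^\ell-1)/2$. In the variables $D,y,r_1,\dots,r_{\ell-1}$, with the abbreviations $r_0=0$ and $r_\ell=2(1-cy)$, consider the $2\ell+1$ linear inequalities*

$$|r_k|\le r_{k-1}+2^{k-1}y,\qquad k=1,\dots,\ell,\tag{4}$$

$$\sum_{k=1}^{\ell}\big(2^kr_{k-1}+4^{k-1}y\big)\le4(D-2c+c^2y).\tag{5}$$

*Every solution satisfies $yD\ge1$. For every integer $D\in[\alpha,\alpha+2^\ell-1]$ there is a solution with $y=1/D$.*

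**Proof.** The case $k=1$ of (4) gives $y\ge0$. Squaring (4) gives

$$r_k^2-r_{k-1}^2\le y\big(2^kr_{k-1}+4^{k-1}y\big).\tag{6}$$

Summing over $k$ and using (5), we obtain $4(1-cy)^2\le4y(D-2c+c^2y)$. This simplifies to $yD\ge1$.

Now let $D$ be an integer in the stated range. Define $\rho_\ell=2(D-c)$ and $\rho_{k-1}=|\rho_k|-2^{k-1}$. By downward induction, $\rho_k$ is an odd integer with $|\rho_k|<2^k$ for all $k\ge1$. Hence $\rho_0=0$. Put $y=1/D$ and $r_k=\rho_k/D$, which agrees with both abbreviations. Then (4) and (6) hold with equality. So $y$ times the left side of (5) equals $4(1-cy)^2=4y(D-2c+c^2y)$, and (5) holds. □

**Theorem 1** *If the $b_{ji}$ are integers and (3) holds, then $f$ has a linearization with $n+L$ variables and $2n+2L+m$ inequalities.*

**Proof.** Let

$$\alpha_j=b_{j0}+\sum_{i=1}^n\min\{0,b_{ji}\}\tag{7}$$

be the minimum of $D_j$ on $\mathbb B^n$. Then $\alpha_j\ge1$, and $D_j(x)$ is an integer in $[\alpha_j,\alpha_j+2^{\ell_j}-1]$. For each $j$ impose (4)–(5) with $\alpha=\alpha_j$, $\ell=\ell_j$, $D=D_j(x)$ and $y=y_j$. This takes $L$ variables and $2L+m$ inequalities.

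Let $M_j$ be an upper bound for $A_j/D_j$ on $\mathbb B^n$, for instance $\sum_{i=0}^n|a_{ji}|$. Define

$$\Phi(x,y)=\sum_{j=1}^m\Big(M_j+y_j\big(A_j(x)-M_jD_j(x)\big)\Big).\tag{8}$$

For $x\in\mathbb B^n$ the coefficient of $y_j$ is nonpositive, and Lemma 2 gives $y_j\ge1/D_j(x)$. Therefore $\Phi(x,y)\le f(x)$, with equality at the feasible choice $y_j=1/D_j(x)$.

Collect the products in (8) by $i$:

$$\Phi=\sum_j\big(M_j+(a_{j0}-M_jb_{j0})y_j\big)+\sum_ix_iv_i,\qquad v_i=\sum_j(a_{ji}-M_jb_{ji})y_j .$$

Apply Lemma 1 with $s=1$ and $K=\max_i\sum_j|a_{ji}-M_jb_{ji}|$. As the objective take $\Phi$ with $\sum_ix_iv_i$ replaced by $\sum_iz_i$. By Lemma 1(a) it never exceeds $f(x)$. When $y_j=1/D_j(x)\in(0,1]$ for all $j$, we have $|v_i|\le K$, so by Lemma 1(b) the value $f(x)$ is attained. □

The shift by $M_j$ and the inequality $y_jD_j\ge1$ also appear in the conic formulation of Şen, Atamtürk and Kaminsky [16], which keeps all $mn$ products.

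**Example.** The problem of minimizing $(1+x_1)/D$ with $D=8+x_1+2x_2-3x_3-4x_4$ is taken from [15]. Apply Theorem 1 to the negative of this ratio, with $M_1=0$, $\alpha_1=1$ and $\ell_1=4$. After a change of signs we obtain

$$\begin{aligned}\min\ &y+z\\ \text{s.t. }&z\ge-x_1,\qquad z\ge y-1+x_1,\\&|r_1|\le y,\quad|r_2|\le r_1+2y,\quad|r_3|\le r_2+4y,\quad|2-17y|\le r_3+8y,\\&r_1+2r_2+4r_3\le D-17+51y.\end{aligned}$$

The saving appears on larger instances. For $n=1000$, $m=100$ and $|b_{ji}|\le100$, Theorem 1 uses at most 2,700 variables and 5,500 inequalities. The formulation of [15] uses about 50,000 variables and 400,000 inequalities.

### 3.2. Real coefficients

Without integrality we obtain an approximate version, using the reflection technique of Ben-Tal and Nemirovski [3].

**Theorem 2** *Let the coefficients be real, let (3) hold, and let $0<\varepsilon\le1/2$. Suppose that $\max D_j\le R\min D_j$ on $\mathbb B^n$ for all $j$. Let $\omega_j$ be the difference between the largest and smallest values of the $j$-th ratio on $\mathbb B^n$. There is a system with $O\big(n+m\log(\varepsilon^{-1}\log_2 2R)\big)$ continuous variables and linear constraints whose value function satisfies $f\le g\le f+\varepsilon\sum_j\omega_j$ on $\mathbb B^n$.*

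**Proof.** Scale each numerator and denominator so that $1\le D_j\le R$. Put $\theta_k=(1+\varepsilon)^{2^k}$, and let $p\ge0$ be the least integer with $\theta_p\ge R$. Then $p=O(\log(\varepsilon^{-1}\log_22R))$.

For each $j$ set $(\xi_p,\eta_p)=(D_j(x),y_j)$. For $k=1,\dots,p$, writing $\theta=\theta_{k-1}$, impose

$$\theta\eta_{k-1}+\frac{\xi_{k-1}}\theta=\theta\eta_k+\frac{\xi_k}\theta,\qquad\theta\eta_{k-1}-\frac{\xi_{k-1}}\theta\ge\Big|\theta\eta_k-\frac{\xi_k}\theta\Big|.$$

Impose also $\xi_0\ge1$ and $\eta_0\ge1/\theta_0$. Subtracting the squares of the two displayed relations gives $\xi_k\eta_k\ge\xi_{k-1}\eta_{k-1}$. Hence $y_jD_j\ge1/(1+\varepsilon)$.

The choice $y_j=1/D_j$ is feasible. Indeed, take $\xi_{k-1}=\min\{\xi_k,\theta_{k-1}^2/\xi_k\}$ and $\eta_k=1/\xi_k$ for all $k$. The displayed relations hold, and $1\le\xi_k\le\theta_k$ by downward induction.

Now repeat the proof of Theorem 1 with this system in place of (4)–(5) and with $M_j=\max A_j/D_j$. The value $f(x)$ is still attained. The $j$-th term of (8) exceeds $A_j/D_j$ by at most $\frac{\varepsilon}{1+\varepsilon}(M_j-A_j/D_j)\le\varepsilon\omega_j$. □

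## 4. Denominators of either sign, and fewer variables

Theorem 1 relies on positivity and on the direction of optimization. The next construction needs neither. It forces the value of every ratio, so the ratios may also appear in constraints.

We begin with a base-$B$ version of the sawtooth description of the parabola (for base two see [2]). Let $B\ge2$ and $h\ge1$ be integers, and write $\bar\imath=i\bmod2$. Let $\varphi(t)$ be the distance from $t$ to the nearest even multiple of $h$. Denote by $F(h)$ the following linear system in $(t,q,t',q')$:

$$0\le t'\le h,\qquad e_i:=\big(q-2iht+i^2h^2\big)-\big(q'-2\bar\imath ht'+\bar\imath h^2\big)\ge0\quad(i=0,\dots,B).$$

**Lemma 3** *Let $0\le t\le Bh$, $\delta=q-t^2$ and $\delta'=q'-t'^2$.*

*(a) Every solution of $F(h)$ has $\delta\ge\delta'$, and $\delta=\delta'$ implies $t'=\varphi(t)$.*

*(b) If $\delta=\delta'$ and $t'=\varphi(t)$, then $F(h)$ holds. In this case $e_i+e_{i+1}=0$ if and only if $ih\le t\le(i+1)h$.*

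**Proof.** We have $e_i=\delta-\delta'+(t-ih)^2-(t'-\bar\imath h)^2$. The minimum of $|t-ih|$ over even $i\in\{0,\dots,B\}$ is $\varphi(t)$, and over odd $i$ it is $h-\varphi(t)$. So the inequalities $e_i\ge0$ together say

$$\delta-\delta'\ge\max\big\{t'^2-\varphi(t)^2,\ (h-t')^2-(h-\varphi(t))^2\big\}.$$

Since $t'$ and $\varphi(t)$ lie in $[0,h]$, the right side is nonnegative, and it vanishes exactly when $t'=\varphi(t)$. This proves (a) and the first part of (b).

In case (b), $e_i=0$ means that $ih$ is nearest to $t$ among the multiples of $h$ of its parity. This is equivalent to $|t-ih|\le h$, and the last claim follows. □

**Theorem 3** *Let the $b_{ji}$ be integers and let (2) hold. For an integer $s\ge1$ put $\Lambda=\sum_j\lceil\ell_j/s\rceil$. There is a system of at most $2^s(\lceil n/s\rceil+7\Lambda)$ linear inequalities in $x$ and at most $\lceil n/s\rceil+4\Lambda$ continuous variables, including $y_1,\dots,y_m$, with the following property. For every $x\in\mathbb B^n$ the system is solvable, and every solution has $y_j=A_j(x)/D_j(x)$ for all $j$.*

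With the objective $\sum_jy_j$, this system is a linearization of $f$.

**Proof.** Let $B=2^s$ and $d_j=\lceil\ell_j/s\rceil$, and define $\alpha_j$ by (7). For $x\in\mathbb B^n$, the value $T_j=D_j(x)-\alpha_j$ is an integer in $[0,B^{d_j}]$. We omit the index $j$ when treating one ratio.

*Step 1: one-sided systems.* For each ratio introduce variables $t_0,\dots,t_{d-1}$ and $q_1,\dots,q_d$, with the abbreviations $t_d=T$ and $q_0=t_0$. For $k=1,\dots,d$ impose $F(B^{k-1})$ on $(t_k,q_k,t_{k-1},q_{k-1})$, and call its slacks $e_{k,i}$. Then $0\le t_k\le B^k$ for all $k$, and Lemma 3(a) gives

$$q_d-t_d^2\ge q_{d-1}-t_{d-1}^2\ge\dots\ge t_0-t_0^2\ge0.\tag{9}$$

Write $Q_j$ for the variable $q_d$ of the $j$-th ratio. Thus $Q_j\ge T_j^2$.

*Step 2: one inequality closes all the gaps.* We have

$$\sum_jT_j^2=\sum_j(b_{j0}-\alpha_j)T_j+\sum_ix_iv_i,\qquad v_i=\sum_jb_{ji}T_j .$$

Apply Lemma 1 with $K=\max_i\sum_j|b_{ji}|2^{\ell_j}$, and impose

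$$\sum_jQ_j\le\sum_j(b_{j0}-\alpha_j)T_j+\sum_Gz_G.$$

By Lemma 1(a), $\sum_jQ_j\le\sum_jT_j^2$. Hence every term of (9) is zero, for every ratio. So $q_k=t_k^2$, and by Lemma 3(a), $t_{k-1}=\varphi(t_k)$ with $h=B^{k-1}$. Conversely, these values are feasible by Lemmas 3(b) and 1(b).

In particular, all $t_k$ and $e_{k,i}$ are nonnegative integers, and $t_0\in\{0,1\}$. By Lemma 3(b), for each $k$ there is an $i\in\{0,\dots,B-1\}$ with $e_{k,i}+e_{k,i+1}=0$. Every such $i$ satisfies

$$t_k=(i+\bar\imath)B^{k-1}+(-1)^it_{k-1}.\tag{10}$$

*Step 3: multiplication.* For each ratio let $U=\sum_{i=0}^n|a_{ji}|$. Since $|D|\ge1$, we have $|A/D|\le U$. Introduce variables $y,w_0,\dots,w_{d-1}$, with the abbreviation $w_d=A(x)-\alpha y$. Impose

$$|w_0|\le Ut_0,\qquad|w_0-y|\le U(1-t_0),\tag{11}$$

and, for $k=1,\dots,d$ and $i=0,\dots,B-1$,

$$\big|w_k-(i+\bar\imath)B^{k-1}y-(-1)^iw_{k-1}\big|\le UB^k(e_{k,i}+e_{k,i+1}).\tag{12}$$

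By (11), $w_0=yt_0$. For each $k$, apply (12) and (10) with an $i$ for which $e_{k,i}+e_{k,i+1}=0$. By induction $w_k=yt_k$. For $k=d$ this reads $A-\alpha y=y(D-\alpha)$, so $y=A/D$.

Conversely, put $y=A/D$ and $w_k=yt_k$. Then (11) holds. The left side of (12) is $|y|$ times the distance between the two sides of (10). It is zero when $e_{k,i}+e_{k,i+1}=0$. Otherwise $e_{k,i}+e_{k,i+1}\ge1$, and the left side is at most $UB^k$, because both sides of (10) lie in $[0,B^k]$. So (12) holds.

*Size.* There are $\lceil n/s\rceil+3\Lambda+m$ variables and at most $B\lceil n/s\rceil+(3B+3)\Lambda+4m+1$ inequalities. The stated bounds follow from $1\le m\le\Lambda$ and $B\ge2$. □

## 5. Lower bounds

The bounds in this section allow arbitrary real coefficients in the reformulation.

### 5.1. Dependence on the number of variables

Our argument combines two familiar devices: Jeroslow's bound for the parity set [10] (see also [12]) and the counting of faces of an extension [8].

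**Lemma 4** *For a system with $k$ variables and $N$ inequalities there are an integer $r\le\min\{k,N\}$ and at most $\binom Nr$ affine functions whose minimum equals $g(x)$ wherever $g(x)$ is finite.*

**Proof.** Use each equation that involves $u$ to eliminate a variable. Drop the remaining equations, which hold wherever $g$ is finite. At such points

$$g(x)=h_0(x)+\max\{c^Tu:Eu\le\beta(x)\},$$

with $h_0$ and $\beta$ affine. By duality, $g(x)$ is the minimum of $h_0(x)+\lambda^T\beta(x)$ over the vertices $\lambda$ of $\{\lambda\in\mathbb R^N_+:E^T\lambda=c\}$. This polyhedron does not depend on $x$. It has at most $\binom Nr$ vertices, where $r$ is the rank of $E$. □

**Theorem 4** *Let $n\ge2$, $m\ge1$ and $|x|=\sum_ix_i$. Every linearization of $\sum_{j=1}^m1/(j+|x|)$ with $k$ variables and $N$ inequalities has $k\ge1$ and $N\ge n$. If $k\le N$, it also satisfies*

$$k\log_2\frac{eN}{k}\ge n-\log_2(n+1).\tag{13}$$

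**Proof.** Let $p=\lfloor n/2\rfloor$. The function $\psi(t)=\sum_j1/(j+t)$ is strictly convex for $t\ge0$. Subtract $\psi'(p)|x|$ from the objective. The resulting value function $g$ attains its minimum over $\mathbb B^n$ exactly where $|x|=p$.

Take such an $x$, and an affine function $h$ from Lemma 4 with $h(x)=g(x)$. Every neighbor $x'$ of $x$ has $h(x')\ge g(x')>g(x)=h(x)$. Since $h$ is affine, $x$ is its unique minimizer on $\mathbb B^n$. Different points therefore need different functions $h$, and

$$\binom Nr\ge\binom np\ge\frac{2^n}{n+1}\quad\text{for some }r\le\min\{k,N\}.$$

This forces $r\ge1$. It also forces $N\ge n$, since for $N<n$ every $\binom Nr$ is smaller than $\binom np$. Finally, (13) follows from $\binom Nr\le(eN/k)^k$ for $r\le k\le N$. □

The proof uses only that $g$ has $\binom np$ strict discrete local minimizers. The two-ratio function

$$\frac1{n+1+(|x|-p)}+\frac1{n+1-(|x|-p)},$$

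which is modeled on the SUBSET SUM reduction in [15], has this property. For that function the same bounds hold even for systems whose value function is finite on $\mathbb B^n$ and merely orders neighboring points correctly.

**Corollary 1** *Fix $c>1$ and $\kappa\ge0$, and let $m=m(n)=o(n/\log n)$. Consider the instances of (1) that satisfy (2) and have integer $b_{ji}$ with $|b_{ji}|\le n^\kappa$ for $i\ge1$. In the worst case over these instances:*

*(a) the least number of inequalities in a linearization lies between $n$ and $(2+o(1))n$;*

*(b) the least number of variables in a linearization with at most $n^c$ inequalities is*

$$(1+o(1))\,\frac{n}{(c-1)\log_2n}.$$

**Proof.** Here $L=O(m\log n)=o(n)$. Part (a) follows from Theorem 4 and from Theorem 3 with $s=1$.

For (b), apply Theorem 3 with $s=\lfloor(c-1)\log_2n\rfloor$. Then $\Lambda\le L/s+m=o(n/s)$. So there are at most $(1+o(1))n/s$ variables and, for large $n$, at most $n^c$ inequalities.

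For the lower bound take the instance of Theorem 4. If $k>N$, then $k>n$ and we are done. Otherwise (13) and $N\le n^c$ give $k=\Omega(n/\log n)$. Hence $\log_2(eN/k)\le(c-1)\log_2n+O(\log\log n)$, and a second use of (13) gives the claim. □

For comparison, by Proposition 1 the grouping of [15] needs $\Omega(mn/\log n)$ variables on instances with dense denominators whenever the number of inequalities is polynomial in $n$.

### 5.2. Dependence on the number of ratios

Some restriction on $m$ is necessary in Corollary 1.

**Proposition 2** *For $n\ge2$ and $m<2^{\lceil n/2\rceil}$ there is an instance satisfying (3), with $b_{ji}\in\{0,1\}$ and real $a_{ji}$, for which every linearization has $N\ge\sqrt{m\lfloor n/2\rfloor}-n-1$.*

**Proof.** Split $x$ into parts $x'$ and $x''$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Take distinct nonempty sets $S_j$ and put $D_j=1+\sum_{i\in S_j}x_i'$. Put $A_j=\sum_ia_{ji}x_i''$, with the $a_{ji}$ algebraically independent over $\mathbb Q$.

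The multilinear polynomial representing $1/D_j$ involves only the variables in $S_j$. Its coefficient at their product is $(-1)^{|S_j|}/(|S_j|+1)\ne0$. So the functions $x_i''/D_j$ are linearly independent on $\mathbb B^n$, and each $a_{ji}$ is a rational linear combination of values of $f$.

Bring a linearization to the form used in Lemma 4. The objective $c^Tu$ vanishes on the kernel of $E$, so we may keep only linearly independent columns of $E$. The system then has at most $(N+1)(N+n+1)$ coefficients. By the formula for $g$ in terms of dual vertices, the field they generate contains all values of $f$, and hence all $a_{ji}$. Comparing transcendence degrees gives $(N+n+1)^2\ge m\lfloor n/2\rfloor$. □

Finally, for $L\le n$ the size $O(L)$ of [5] cannot be improved in general, even with new binary variables.

**Proposition 3** *For $m\ge1$ and $\ell\ge3$ there is an integer instance satisfying (3), with all $\ell_j=\ell$ and $n=L$, that has the following property. Every exact reformulation with $p$ new binary variables, any number of continuous variables and $N$ inequalities has $p+N\ge L/5-m/2\ge L/30$.*

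**Proof.** Give each ratio its own $\ell$ variables, and put $D_j=1+\sum_{i=0}^{\ell-1}2^ix_{j,i}$. Let $f=\sum_jC^j/D_j$ with $C=2^{4\ell+2}$. The numbers $1/D_j(x)+1/D_j(x')$ lie in $(0,2]$, and distinct ones differ by at least $2^{-4\ell}$. Hence $f(x)+f(x')$ determines this number for every $j$.

Apply Lemma 4 for each value of the new binary variables. This covers $\mathbb B^n$ by at most $2^{p+N}$ sets $S$, on each of which $f$ agrees with an affine function.

For $x,x'\in S$, the vector $x+x'$ determines $f(x)+f(x')$ and every $D_j(x)+D_j(x')$. It therefore determines the sum and the product of $D_j(x)$ and $D_j(x')$, and so the unordered pair of $j$-th blocks of $x$ and $x'$. There are at most $3^L$ vectors $x+x'$, so $|S|^2\le2^m3^L$. It follows that $p+N\ge L-\frac12(m+L\log_23)\ge L/5-m/2$. □

## 6. Concluding Remarks

With integer denominators, a sum of $m$ ratios has a linearization of size $O(n+L)$ in its original binary variables. For polynomially bounded denominator coefficients and $m=o(n/\log n)$, the worst case costs essentially no more than it does for one ratio.

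Three questions remain open. When $L$ is much larger than $n$, our upper and lower bounds do not match. For arbitrary real denominators we obtain only the approximate result of Theorem 2, under condition (3), and we do not know whether exactness then requires size of order $mn$. Lastly, our results concern size only. Aggregation can weaken the continuous relaxation, and we have not tested how these formulations perform in a solver.
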